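# Downlink MIMO Multiplexing from Bits: The Exact Feedback Law for Multipath Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—A frequency division duplex (FDD) base station collects channel feedback so that it can serve several users at once. We determine how many bits this task needs under the double directional model with $U$ users, $K$ paths per user, and an $N$-antenna uniform linear array. First, we show that coarse angle feedback combined with high-order nulls attains the full multiplexing gain with about
$$\frac{K^2(U-1)}{2N}\log_2\mathrm{SNR}$$
bits per user. The coefficient tends to zero as the array grows. Second, we prove a matching converse for all quantizers, interactive feedback protocols, and downlink codes. This gives the exact coefficient whenever $N\ge 4UK+K^2$, and for every $N\ge UK$ if the users have at least $K$ antennas. For single-antenna users, the coefficient is determined within an absolute constant factor in all remaining cases.

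## I. Introduction

In an FDD system, the *base station* (BS) learns the downlink channels from bits sent by each *user equipment* (UE). Inaccurate feedback causes inter-user interference, so the number of bits must grow with the signal-to-noise ratio $P$. Under i.i.d. Rayleigh fading with $N=U$, zero forcing retains the full multiplexing gain with $(N-1)\log P$ bits per single-antenna user [2].

Large arrays often see only a few propagation paths, and this structure is widely used to compress the channel [1], [4], [5]. Shrestha, Shao, Hong, Ma and Fu [1] asked how many bits the BS needs to recover a $K$-path channel with continuous angles. They gave recovery guarantees for compressed and quantized measurements.

Two questions remain. First, recovery is only a means to multiuser transmission. Recovering the channel to the noise level costs at least about $K\log P$ bits, for the path gains alone. It has been unclear how much of this information transmission needs. Second, the known converses for general broadcast codes assume that the channel coefficients have a joint density. This fails for $K$-path channels on large arrays.

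**Contributions.** We address both questions.

- **A feedback law that decreases with the array size.** A null of order $r$ tolerates an angle error of $P^{-1/(2r)}$, so the BS can spend antennas to save bits. The resulting coefficient of $\log P$ is about $K^2(U-1)/(2N)$. The same order is achievable when the UE performs only scalar quantization. We also give a finite-SNR guarantee.

- **An exact converse.** In the ranges stated in the abstract, no scheme has a smaller coefficient, including integer effects. The converse permits nonlinear downlink codes, multi-round feedback, and free delayed channel knowledge. It holds for every fixed coherence time and assumes neither angular separation nor Gaussian gains.

**Notation.** Logarithms are to base 2, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. We identify $w\in\mathbb C^N$ with the polynomial $w(z)=\sum_{\ell<N}w_\ell z^\ell$. For an integer vector, $|\mathbf r|$ is the sum of its entries. The subscript $-u$ refers to all users except $u$. In $O(\cdot)$ and $o(\cdot)$, only $P$ tends to infinity.

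## II. Signal Model and Background

### A. Signal Model

The BS has $N$ antennas and serves $U\ge2$ UEs with $M$ antennas each. As in [1], the channel of UE $u$ is
$$H_u=\sum_{k=1}^K\beta_{uk}\,a_M(\vartheta_{uk})\,a_N(\omega_{uk})^{\mathrm H},\qquad a_N(\omega)=[1,e^{-\mathrm j\omega},\dots,e^{-\mathrm j(N-1)\omega}]^\top .$$
Here $\omega_{uk},\vartheta_{uk}\in\mathbb T$ are the spatial frequencies of departure and arrival. With $z_{uk}=e^{\mathrm j\omega_{uk}}$,
$$H_uw=\sum_k\beta_{uk}\,w(z_{uk})\,a_M(\vartheta_{uk}).\tag{1}$$
Write $\xi_u=(\omega_u,\vartheta_u,\beta_u)$ and $\xi=(\xi_1,\dots,\xi_U)$.

**Assumption 1.** The $\xi_u$ are independent. Each has a density on $\mathbb T^{2K}\times\mathbb C^K$, and $\mathbb E\|\beta_u\|^2<\infty$. The state $\xi$ is constant over blocks of $T$ channel uses and i.i.d. across blocks.

In each block, the BS sends $X\in\mathbb C^{N\times T}$, with average power at most $P$ per channel use. UE $u$ receives $Y_u=H_uX+Z_u$, where all noise entries are independent $\mathcal{CN}(0,1)$.

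Before this transmission, each UE sends $B$ feedback bits, possibly over several rounds with a fixed schedule. A bit may depend on that UE's current $\xi_u$, all past states, common randomness, and all bits previously sent by any UE. The input $X$ may be any function of the users' independent messages, the feedback, the common randomness, and all states and outputs of earlier blocks. Codes may span arbitrarily many blocks. Decoders know all states and the common randomness, so pilot overhead is not charged.

Put
$$m=\min\{M,K\},\qquad n=(U-1)m,\qquad L=\Big\lfloor\frac{N-m}{U-1}\Big\rfloor,$$
and assume $N\ge Um$. Let $C(P,B)$ be the sum capacity. The multiplexing gain
$$d(b)=\limsup_{P\to\infty}\frac{C(P,\lfloor b\log P\rfloor)}{\log P}$$
is at most $Um$. We study the *feedback threshold*
$$b^\star=\inf\{b\ge0: d(b)=Um\}.$$

### B. Feedback Scaling Laws: Prior Art

The law of [2] was extended to multi-antenna UEs in [3]. For multipath channels, Shen et al. [5] use a codebook adapted to the departure angles. It needs about $(K-1)\log P$ bits when those angles are known. Their analysis also covers users with identical angles, which Assumption 1 excludes. The works [1], [4], [6] measure feedback quality by reconstruction error. The pre-log of point-to-point sparse channels without channel knowledge is studied in [12].

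Joint spatial division and multiplexing [7] exploits the fact that disjoint angular supports become orthogonal as $N\to\infty$. Higher-order nulls are a classical tool for robustness to angle errors [8], [9]. Our schemes build on these ideas. To our knowledge, the resulting exchange rate between antennas and feedback bits, and its optimality, are new.

Converses for unstructured channels appear in [10], [11]. Like the aligned image sets argument of Davoodi and Jafar [11], our proof studies pairs of codewords that unintended receivers cannot distinguish. We generate these pairs by conditionally independent copying, a device familiar from [13]. We count zeros using the Wronskian argument of Eisenbud and Harris [14].

## III. Proposed Approach

Suppose $L\ge K$, and write $L=rK+s$ with integers $r\ge1$ and $0\le s<K$. Define
$$\Phi_K(L)=\frac{K-s}{r}+\frac{s}{r+1}.$$
For $L<K$, set $\Phi_K(L)=\infty$.

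### A. Scheme 1: Angle Quantization and High-Order Nulls

*1) Operations at UE:* Assign the order $r_k=r+1$ to $s$ paths and $r_k=r$ to the others. The UE quantizes $\omega_{uk}$ uniformly with $\lfloor(\log P)/(2r_k)\rfloor$ bits. Denote the quantized node by $\hat z_{uk}$. Gains and arrival angles are not reported.

*2) Precoding at BS:* For UE $v$, form
$$p_v(z)=\prod_{u\ne v}\prod_{k=1}^K(z-\hat z_{uk})^{r_k}.$$
Its degree is $(U-1)L\le N-m$. The BS sends independent Gaussian streams of power $P/(Um)$ on the beams
$$z^\ell p_v(z)/\|p_v\|,\qquad \ell=0,\dots,m-1.\tag{2}$$

### B. Scheme 2: Direct Scalar Quantization

Scheme 1 requires angle estimation at the UE, which the architecture of [1] is designed to avoid. If $N\ge2K$, this step can be removed.

*1) Operations at UE:* Let $h_\ell=\sum_k\beta_{uk}z_{uk}^\ell$, for $0\le\ell<2K$, be the first entries of the first row of $H_u$. The UE quantizes their real and imaginary parts on $[-\log P,\log P]$ with step $P^{-1/(2r)}$.

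*2) Precoding at BS:* The BS solves the Prony equations
$$\sum_{i=0}^{K-1}\hat c_i\hat h_{\ell+i}=-\hat h_{\ell+K},\qquad 0\le\ell<K,$$
taking $\hat c_i=0$ if they are singular. It sets $\hat c_u(z)=z^K+\sum_i\hat c_iz^i$ and uses (2) with $p_v=\prod_{u\ne v}\hat c_u^{\,r}$.

**Proposition 1.** *Both schemes achieve multiplexing gain $Um$. Scheme 1 uses at most $\frac12\Phi_K(L)\log P$ bits per UE. Scheme 2 uses $(2K/r+o(1))\log P$ bits per UE.*

The proof is in Appendix A.

## IV. Optimality Analysis

### A. Preliminaries

For an integer $\rho\ge1$, let
$$\psi_\rho(x)=\frac{2\rho+1-x}{\rho(\rho+1)}.$$
This is the line through $(\rho,1/\rho)$ and $(\rho+1,1/(\rho+1))$. It satisfies $x\psi_\rho(x)\le1$ for every integer $x$. On $[\rho,\rho+1]$, it satisfies $1\le x\psi_\rho(x)\le1+1/(4\rho(\rho+1))$. For $L\ge K$, it follows that
$$\frac{K^2}{L}\le\Phi_K(L)=K\psi_r(L/K)\le\Big(1+\frac1{4r(r+1)}\Big)\frac{K^2}{L}.\tag{3}$$
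Finally, put $r_0=\lceil 8/3+K/n\rceil$.

### B. The Feedback Law

**Theorem 1.** *Under Assumption 1, suppose that $M\ge K$ or $L\ge r_0K$. The latter holds whenever $N\ge4UK+K^2/m$. Then, for every coherence time $T$,*
$$\boxed{\;b^\star=\frac12\,\Phi_K\!\Big(\Big\lfloor\frac{N-m}{U-1}\Big\rfloor\Big).\;}$$

**Theorem 2.** *Under Assumption 1, for all $N\ge Um$,*
$$\frac1{10}\min\Big\{n,\,K,\,\frac{K^2}L\Big\}\le b^\star\le2\min\Big\{mn,\,K,\,\frac{K^2}L\Big\}.$$
*In particular, for $M=1$, the threshold equals $\min\{U,K,K^2U/N\}$ within absolute constant factors. For $M=1$ and $U=2$, it is exactly $\min\{1,\Phi_K(N-1)/2\}$.*

Both theorems are proved in Appendix E, using three lemmas from Appendices B–D.

**Remark 1.** By (3), $b^\star\approx K^2(U-1)/(2N)$ for large arrays. The optimal scheme reports no gains, so the BS attains the full multiplexing gain without recovering the channel. In the range of Theorem 1, Scheme 2 is within a factor $4(1+1/r)$ of optimal.

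**Remark 2.** For $M=1$, both terms in the condition $N\ge4UK+K^2$ are necessary up to constants. If $N\le(U-1)K$, the formula in Theorem 1 is infinite. If $N-1<K^2/2$, it exceeds the achievable value $U-1$.

### C. A Finite-SNR Guarantee

The beams (2) can have poor array gain. A different design retains an array gain proportional to $N$, at the price of a logarithmic factor in the antenna count for a fixed outage probability.

**Proposition 2.** *Let $M=1$ and $P\ge1$. Suppose the $\omega_{uk}$ are i.i.d. uniform and independent of the gains. Fix $\eta\in(0,1)$, put $D=2KU/\eta$, and let $\rho\ge1$ be an integer with $N\ge4\rho D\ln D$. There is a scheme with*
$$B\le\frac K{2\rho}\log(KNP)+K\log(2\pi D)+\log(2N)$$
*under which each UE $v$ has, with probability at least $1-\eta$,*
$$\mathrm{SINR}_v\ge\frac{NP\max_k|\beta_{vk}|^2}{10\,U(1+\|\beta_v\|^2)}.$$

The proof is in Appendix F.

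## V. Numerical Examples

The table evaluates Theorem 1 for $K=6$. The first two rows use array sizes from the simulations of [1]. The last three columns are coefficients of $\log P$.

| $(M,N,U)$ | $L$ | Report all path parameters | Report angles, use simple nulls | Optimum $b^\star$ |
|---|---|---|---|---|
| $(16,32,4)$ | 8 | 12 | 3 | $5/2$ |
| $(16,32,2)$ | 26 | 12 | 3 | $7/10$ |
| $(1,256,8)$ | 36 | 9 | 3 | $1/2$ |
| $(1,1024,8)$ | 146 | 9 | 3 | $37/300$ |

## VI. Conclusion

We found the feedback threshold for full multiplexing gain in the multipath downlink with a large uniform linear array. It decreases inversely with the number of antennas and is attained by scalar angle quantization with linear precoding.

Three questions remain open. When $M<K$ and $L<r_0K$, we have the exact threshold only for two single-antenna users. We have not determined the curve $d(b)$ below the threshold. Finally, planar arrays would need a replacement for the one-variable Wronskian argument.

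## Appendix A: Proof of Proposition 1 and the Upper Bounds

Let $V_v$ contain the $m$ beams for UE $v$. Suppose that, almost surely,
$$\|H_uV_v\|=O(P^{-1/2})\quad(u\ne v),\qquad \liminf_{P\to\infty}\sigma_m(H_vV_v)>0,\tag{4}$$
where the constants may depend on $\xi$. Treating interference as noise gives each UE a nonnegative conditional rate $(m-o(1))\log P$. Fatou's lemma then gives multiplexing gain $Um$.

In Scheme 1, $|z_{uk}-\hat z_{uk}|^{r_k}=O(P^{-1/2})$. By (1), the first part of (4) holds.

In Scheme 2, the unquantized Prony matrix is $V\operatorname{Diag}(\beta_u)V^\top$, with $V$ a square Vandermonde matrix. It is almost surely invertible. Thus the coefficients of $\hat c_u$ are within $O(P^{-1/(2r)})$ of those of $\prod_k(z-z_{uk})$, and $\hat c_u(z_{uk})^r=O(P^{-1/2})$.

In both schemes, $p_v$ converges to a polynomial $\bar p_v$ that is almost surely nonzero at every $z_{vk}$. Up to normalization, $H_vV_v$ converges to
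$$[a_M(\vartheta_{vk})]_k\,\operatorname{Diag}\big(\beta_{vk}\bar p_v(z_{vk})\big)\,[z_{vk}^\ell]_{k,\,\ell<m}.$$
For distinct frequencies, Cauchy–Binet shows that its leading $m\times m$ minor is a nonzero polynomial in $\beta_v$. This proves (4). The bit counts follow from the quantizer definitions. ∎

Conventional block diagonalization [3] also gives
$$b^\star\le\min\{mn,2K\}.\tag{5}$$
To see this, use only the first $Um$ antennas. The users' row spaces are almost surely independent and $m$-dimensional. Indeed, the relevant determinant is real-analytic in $\xi$, and it is nonzero when the frequencies are distinct and each user has exactly $m$ nonzero gains.

Describing each row space to accuracy $O(P^{-1/2})$ therefore gives (4). A UE can quantize either a Grassmannian of real dimension $2mn$, or its $4K$ real path parameters with gains clipped at $\log P$. This proves (5).

## Appendix B: From Arbitrary Codes to Nulling Subspaces

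Choose a block of the code uniformly at random. Let $S$ consist of its index, the common randomness, and all earlier states and outputs. Let $F$ be all feedback bits in that block, and let $\mu_u$ be the message for UE $u$. The protocol has two properties:

- **(P1)** $F$ is a function of $(S,\xi)$. For fixed $(S,\xi_{-u})$, it takes at most $2^B$ values, because the bits of UE $u$ determine the whole transcript.
- **(P2)** $\xi$ is independent of $(S,\mu)$. Hence $(\mu,X)$ is independent of $\xi$ given $(S,F)$.

**Lemma 1.** *Suppose $d(b)=Um$. Along a sequence $P\to\infty$, there are numbers $\epsilon=P^{-1/2+o(1)}$ and random matrices $W=[W_1,\dots,W_U]$, with $W_u\in\mathbb C^{N\times m}$, such that*
$$I(\xi;W\mid S,F)=o(\log P).\tag{6}$$
*With probability tending to one, $W$ has rank $Um$ and every $\mathcal W_u=\operatorname{range}(W_{-u})$ satisfies $\|H_u|_{\mathcal W_u}\|\le\epsilon$.*

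*Proof.* Let $H$ stack the channels. We begin with an entropy bound. Suppose $G$ determines $\xi$, and $V\in\mathbb C^q$ satisfies $\|V\|\le\|H\|R$ with $\mathbb ER^2=O(P)$. Let $Z$ be standard Gaussian noise independent of $(V,G)$. For fixed $0<\eta<1$,
$$h(V+Z\mid G)-h(Z)\le\Big(q-\eta\Pr\{|V_1|^2\le P^{1-\eta}\}\Big)\log P+O(1).\tag{7}$$
By subadditivity, it suffices to treat $q=1$. Condition on the indicator $\chi$ of the displayed event, at a cost of one bit, and apply the Gaussian maximum-entropy bound. On the event, the bound is $\log(1+P^{1-\eta})$. Off the event, it is at most
$$\log P+\log(1+\|H\|^2)+\log\big(1+\mathbb E[R^2\mid G,\chi]/P\big).$$
The last two terms have bounded expectation, proving (7).

*Step 1: Reduction to one block.* For each $P$, take a code with sum rate $(Um-o(1))\log P$ and error probability small enough that the Fano terms are $O(1)$. Future states are independent of everything up to the current block. Fano's inequality and the chain rule give
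$$TR_u\le h(Y_u\mid\xi)-h(Y_u\mid\mu_u,S,\xi)+O(1),$$
$$TR_v\le I(X;Y\mid\mu_{-v},S,\xi)+O(1).$$
The second bound gives decoder $v$ all outputs and all other messages.

After a rotation depending on $H_u$, only $Tm$ entries of $Y_u$ carry signal. By (7),
$$TR_u\le Tm\log P-I(X;Y_u\mid\mu_u,S,\xi)+O(1).$$
This bound holds for any code, so $d(b)\le Um$ always. For our codes, it forces $R_u=(m-o(1))\log P$ and $I(X;Y_u\mid\mu_u,S,\xi)=o(\log P)$ for every $u$.

Entropy is subadditive and decreases under conditioning. Therefore
$$I(X;Y_{-v}\mid\mu_{-v},S,\xi)=o(\log P).\tag{8}$$
With $G_v=(Y_{-v},\mu_{-v},S,\xi)$, the bound on $R_v$ now yields
$$h(Y_v\mid G_v)-h(Z_v)\ge(Tm-o(1))\log P.\tag{9}$$

*Step 2: Resampling.* Draw $X'$ independently from the conditional law of $X$ given $G_v$. Let $w$ be the first column of $(X-X')/\sqrt P$. Then $\mathbb E\|w\|^2\le4T$.

For $u\ne v$, both $Y_u-H_uX$ and $Y_u-H_uX'$ have the law of the noise. Hence
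$$\mathbb E\|H_uw\|^2\le4M/P.\tag{10}$$
Property (P2) holds for both $X$ and $X'$. Consequently,
$$\begin{aligned}I(\xi;w\mid S,F)&\le I(\xi;X\mid X',\mu_{-v},S,F)\\&\le I(\xi,X';X\mid\mu_{-v},S,F)\\&=I(X';X\mid\mu_{-v},S,\xi)=o(\log P),\end{aligned}$$
where the last step uses data processing and (8).

Let the columns of $W_v$ be $m$ copies of $w$. Draw all $Um$ columns independently given $(S,\xi)$. Their joint information about $\xi$, given $(S,F)$, is at most the sum of their individual informations. This proves (6).

*Step 3: Rank.* Fix a column $w$ of $W_v$, and let $W^{<}$ denote the preceding columns of $W_v$. Choose a unit vector $f\in\operatorname{range}(H_v)$ orthogonal to the columns of $H_vW^{<}$. For the copy of $(X,X',Z)$ that generates $w$, conditional independence gives
$$h(Y_v\mid G_v)=h(Y_v\mid G_v,X',W^{<})\le h\big(H_v(X-X')+Z_v\mid S,\xi,W^{<}\big).$$
Apply (7) with $q=Tm$, using a basis of $\operatorname{range}(H_v)$ that starts with $f$. Comparison with (9) shows that $\Pr\{|f^{\mathrm H}H_vw|^2\le P^{-\eta}\}\to0$ for each fixed $\eta\in(0,1)$.

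Let $\eta\to0$ slowly. With probability tending to one, $\|H\|,\|W\|\le P^{o(1)}$, and all Gram–Schmidt distances of the columns of $H_vW_v$ are at least $P^{-o(1)}$. Their product equals the product of the singular values, so $\sigma_m(H_vW_v)\ge P^{-o(1)}$.

By (10), with probability tending to one, the off-diagonal blocks of $HW$ have norm at most $P^{-1/2+o(1)}$. Thus $\sigma_{\min}(HW)\ge P^{-o(1)}$, and so $\sigma_{\min}(W)\ge P^{-o(1)}$. Dividing the bound on $\|H_uW_{-u}\|$ by this singular value completes the proof. ∎

## Appendix C: Counting Nulls

A *pattern* is a coordinatewise chain $\mathbf r_1\le\dots\le\mathbf r_n$ in $\{0,\dots,N-1\}^K$, with entries $r_{ik}$. A subspace $\mathcal W\subset\mathbb C^N$ *realizes* the pattern at $(z_1,\dots,z_K)$ if, for each $i$, it contains an $(n-i+1)$-dimensional space of polynomials divisible by $\prod_k(z-z_k)^{r_{ik}}$.

Call the pattern *light* if
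$$\sum_{i=1}^ny_i<n(L+1),\qquad\text{where } y_i=\max_{h\le i}(|\mathbf r_h|-h+1).$$

**Lemma 2.** *There is a closed null set $\mathcal Z\subset\mathbb T^{UK}$ such that the following holds for $\omega\notin\mathcal Z$. The nodes $z_{uk}$ are distinct. If one $Um$-dimensional subspace realizes a pattern at the nodes of each UE, then at least one of these $U$ patterns is light.*

*Proof.* Fix $U$ patterns, none of them light. Allow the nodes to range over $\mathbb C^{UK}$.

The remainder modulo a monic polynomial depends polynomially on its roots. Realizing a pattern means that certain remainder maps, restricted to $\mathcal W$, satisfy upper bounds on their ranks. This is a Zariski closed condition on the nodes and $\mathcal W$. Since the Grassmannian is projective, the set $\mathcal A$ of node tuples that admit such a $\mathcal W$ is Zariski closed.

We claim that $\mathcal A$ omits every tuple with $z_{u1}=\dots=z_{uK}=\zeta_u$, where the $\zeta_u$ are distinct. Suppose instead that some $\mathcal W$ realizes the patterns there.

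Let $o_0<\dots<o_{Um-1}$ be the vanishing orders of elements of $\mathcal W$ at $\zeta_u$. The pattern of UE $u$ gives $o_{m+i-1}\ge|\mathbf r_{ui}|$. The numbers $o_\ell-\ell$ are nonnegative and nondecreasing, so
$$o_{m+i-1}-(m+i-1)\ge y_{ui}-m.$$
The Wronskian of $\mathcal W$ is nonzero and vanishes at $\zeta_u$ to order $\sum_\ell(o_\ell-\ell)$. Choosing a basis with distinct degrees shows that its degree is at most $Um(N-Um)$. Therefore
$$\sum_u\sum_i(y_{ui}-m)\le Um(N-Um).$$
Some $u$ then has $\sum_iy_{ui}\le m(N-m)<n(L+1)$, a contradiction.

Thus $\mathcal A$ is a proper algebraic set, and it meets the torus in a closed null set. Take the union over the finitely many choices of patterns, and add the tuples with repeated nodes. ∎

## Appendix D: The Cost of a Light Pattern

**Lemma 3.** *Let $(r_{ik})$ be a light pattern. Suppose $\alpha_k,\gamma_k,\lambda_i\ge0$ satisfy $\sum_k\gamma_k=\sum_i\lambda_i=\Lambda$ and*
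$$\lambda_i+\gamma_k+\alpha_kr_{ik}\ge1\qquad\text{for all }i,k.\tag{11}$$
*Then $\sum_k\alpha_k+2\Lambda\ge K\psi_\rho(L/K)$ for every integer $\rho\ge r_0$.*

*Proof.* Put $y_i'=\max_{h\le i}(y_h-h+1)$. Both $y_i$ and $y_i'$ are nondecreasing, and $y_i'\le y_i$. We first show that
$$\sum_iy_i'\le nL.\tag{12}$$
This is immediate if $y_n'\le L$. Otherwise $y_n'=y_h-h+1$ for some $h\ge2$, because lightness forces $y_1\le L$. For $i\ge h$, we then have $y_i'\le y_i-(h-1)$. Hence
$$\sum_iy_i'\le n(L+1)-1-(n-h+1)(h-1)\le nL.$$

Next put $s_i=y_i'+2(i-1)$. Then $s_i\ge|\mathbf r_i|$ and $s_{i+1}\ge s_i+2$. Take an infinite lattice path that starts at the origin, makes positive unit coordinate steps, and visits $\mathbf r_1,\dots,\mathbf r_n$. Replace $\mathbf r_i$ by the point reached after $s_i$ steps. Entries only increase, so (11) still holds.

For each $i<n$, select the two steps immediately after $\mathbf r_i$, and mark their coordinates at time $i$. Let $t_k$ be the first time coordinate $k$ is marked, with $t_k=n$ if it is never marked. Define
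$$\tilde r_{ik}=r_{\min(i,t_k),\,k}.$$
None of the $2(i-1)$ selected steps before $\mathbf r_i$ is counted in $\tilde{\mathbf r}_i$. Thus $|\tilde{\mathbf r}_i|\le y_i'$.

Let $p_{ik}=\max\{0,\psi_\rho(\tilde r_{ik})\}$. Multiply inequality (11) for the pair $(\min(i,t_k),k)$ by $p_{ik}/n$, and sum over $i,k$. Since $\psi_\rho$ is affine and decreasing, (12) shows that the right side is at least $K\psi_\rho(L/K)$. On the left side:

- The coefficient of $\alpha_k$ is at most $1$, because $p_{ik}\tilde r_{ik}\le1$.
- The coefficient of $\gamma_k$ is at most $\psi_\rho(0)$.
- The coefficient of $\lambda_h$ is at most $(2+K/n)\psi_\rho(0)$. At most $K$ pairs have $i=h$, and at most $2n$ pairs have $t_k=h<i$.

Finally, $\rho\ge r_0$ gives
$$(3+K/n)\psi_\rho(0)\le\Big(\rho+\frac13\Big)\frac{2\rho+1}{\rho(\rho+1)}\le2.\qquad∎$$

## Appendix E: Proofs of Theorems 1 and 2

Suppose $d(b)=Um$, and take $W$ and $\epsilon$ from Lemma 1. We pass to subsequences in $P$ as needed.

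**Step 1: Deterministic subspaces.** Divide $\mathbb T$ into finitely many closed arcs of length at most $\pi$. Call a product of these arcs a *box*. Choose the arcs so short that, with probability at least $0.9$, every box containing $\omega$ misses $\mathcal Z$.

Let the *reference law* of $\xi_u$ have independent uniform frequencies and gains $\mathcal{CN}(0,I)$. Let $\mathcal G_u$ be the set where the true density is at most $C$ times the reference density. If $M\ge K$, also require on $\mathcal G_u$ that
$$\sigma_K\big([\beta_{uk}a_M(\vartheta_{uk})]_k\big)\ge1/C.\tag{13}$$
Fix $C\ge1$ so that all the $\xi_u$ lie in their sets $\mathcal G_u$ with probability at least $0.9$.

For a subspace $\mathcal V$ and a box $J\subset\mathbb T^K$, define
$$\mathcal E_u(\mathcal V,J)=\{\xi_u\in\mathcal G_u:\ \omega_u\in J,\ \|H_u|_{\mathcal V}\|\le\epsilon\}.$$
Let $\pi_u(\mathcal V,J)$ be its probability under the law of $\xi_u$. For fixed $\eta>0$, let $\mathcal B_u$ be the event that $\xi_u\in\mathcal E_u(\mathcal W_u,J)$ for some $J$ with $\pi_u(\mathcal W_u,J)<P^{-b-\eta}$.

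Let $\mathbb Q$ be the law of $(S,\xi,W)$. Let $\tilde{\mathbb Q}$ be the law obtained by redrawing $W$ given only $(S,F)$. Fix $(S,\xi_{-u})$ and sum over the at most $P^b$ transcripts allowed by (P1). This gives $\tilde{\mathbb Q}(\mathcal B_u)=O(P^{-\eta})$.

By (6), $D(\mathbb Q\|\tilde{\mathbb Q})=o(\log P)$. Data processing yields
$$\mathbb Q(\mathcal B_u)\le\frac{1+D(\mathbb Q\|\tilde{\mathbb Q})}{\log(1/\tilde{\mathbb Q}(\mathcal B_u))}\to0.$$
Let $\eta\to0$ slowly, and select an outcome in all the good events. We obtain deterministic matrices $W$ of rank $Um$, and a box $J_1\times\dots\times J_U$ missing $\mathcal Z$, such that
$$\pi_u(\mathcal W_u,J_u)\ge\epsilon^{2b+o(1)}\qquad\text{for every }u.\tag{14}$$
We may assume that the box is fixed and that $\operatorname{range}(W)$ converges to a $Um$-dimensional space $\bar{\mathcal W}$.

**Step 2: Small leakage forces zeros.** Fix $u$ and drop it from the path indices. Let $g(\omega)\in\mathbb C^n$ list the values at $e^{\mathrm j\omega}$ of an orthonormal basis of $\mathcal W_u$. Then $\|g(\omega)\|^2\le N$. Define
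$$\Sigma_k=I+\epsilon^{-2}\sum_{\ell\le k}g(\omega_\ell)g(\omega_\ell)^{\mathrm H},\qquad q_k=1+\epsilon^{-2}g(\omega_k)^{\mathrm H}\Sigma_{k-1}^{-1}g(\omega_k).$$
We have $\det\Sigma_K=\prod_kq_k$ and $1\le q_k\le1+N\epsilon^{-2}$.

On $\mathcal E_u$, the first row of (1) gives $\|\sum_k\beta_kg(\omega_k)\|\le\epsilon$. Under the reference law, this has conditional probability at most
$$e\,\mathbb E_\beta\exp\Big(-\epsilon^{-2}\Big\|\sum_k\beta_kg(\omega_k)\Big\|^2\Big)=\frac e{\det\Sigma_K}.$$
Thus (14) implies
$$\int_{J_u}\prod_kq_k^{-1}\,d\omega\ge\epsilon^{2b+o(1)}.\tag{15}$$

For fixed $\omega_1,\dots,\omega_{k-1}$, the function $q_k$ is a trigonometric polynomial in $\omega_k$ of degree less than $N$. Let $Q_k$ be the least power of two with $Q_k\ge q_k(\omega_k)$. Within the $k$th arc of $J_u$, let $I_k$ be the component of $\{q_k\le Q_k\}$ that contains $\omega_k$. Let $\delta_k$ be its length.

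There are $O(\log(1/\epsilon))$ levels, and each has at most $2N$ components. Hence $\int\delta_k^{-1}d\omega_k=O(\log(1/\epsilon))$, uniformly in the earlier frequencies. Integrating in the order $\omega_K,\dots,\omega_1$ gives $\int\prod_k\delta_k^{-1}\le\epsilon^{-o(1)}$. By (15), some $\omega^*\in J_u$ satisfies
$$\prod_k\frac{\delta_k}{q_k}\ge\epsilon^{2b+o(1)}.$$

At this point, write $\delta_k=\epsilon^{\alpha_k+o(1)}$ and $q_k=\epsilon^{-2\gamma_k+o(1)}$. Write the eigenvalues of $\Sigma_K$ as $\epsilon^{-2\lambda_i+o(1)}$, with $\lambda_1\ge\dots\ge\lambda_n$. All exponents are nonnegative and bounded, so these limits exist along a subsequence. They satisfy
$$\sum_k\gamma_k=\sum_i\lambda_i=:\Lambda,\qquad\sum_k\alpha_k+2\Lambda\le2b.\tag{16}$$

Let $f_i$ be corresponding orthonormal eigenvectors. The polynomials $w_i(e^{\mathrm j\omega})=f_i^{\mathrm H}g(\omega)$ form an orthonormal basis of $\mathcal W_u$. For $\omega\in I_k$, Cauchy–Schwarz and $\Sigma_{k-1}\preceq\Sigma_K$ give
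$$|w_i(e^{\mathrm j\omega})|^2\le(f_i^{\mathrm H}\Sigma_Kf_i)\,\big(g(\omega)^{\mathrm H}\Sigma_{k-1}^{-1}g(\omega)\big)\le\epsilon^{2(1-\lambda_i-\gamma_k)+o(1)}.$$
Lagrange interpolation at $N$ equally spaced points of $I_k$ now gives
$$|w_i^{(\ell)}(e^{\mathrm j\omega_k^*})|\le C_N\delta_k^{-\ell}\max_{\omega\in I_k}|w_i(e^{\mathrm j\omega})|\le\epsilon^{1-\lambda_i-\gamma_k-\ell\alpha_k+o(1)}.\tag{17}$$

Take limits $w_i\to\bar w_i$ and $\omega^*\to\bar\omega\in J_u$. The $\bar w_i$ are orthonormal elements of $\bar{\mathcal W}$. If $\bar w_i$ vanishes to order exactly $\ell\ge0$ at $e^{\mathrm j\bar\omega_k}$, the left side of (17) has a nonzero limit. Therefore $\lambda_i+\gamma_k+\ell\alpha_k\ge1$.

Let $r_{ik}$ be the smallest vanishing order at that node among $\bar w_i,\dots,\bar w_n$. This is a pattern realized by $\bar{\mathcal W}$. It satisfies (11), because the $\lambda_i$ are nonincreasing.

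Carry out this construction for every $u$. The limiting frequencies lie outside $\mathcal Z$, so Lemma 2 gives a light pattern. Lemma 3 and (16) then yield
$$2b\ge K\psi_\rho(L/K)\qquad\text{for every integer }\rho\ge r_0.\tag{18}$$

**Step 3: A second bound.** For $Q\ge1$, let $E_k$ be the part of the $k$th arc of $J_u$ on which $\|g\|^2\le Q\epsilon^2$. We have $\det\Sigma_K\ge1+\epsilon^{-2}\max_k\|g(\omega_k)\|^2$. A dyadic decomposition of (15) therefore gives some $Q=\epsilon^{-2\lambda+o(1)}$, with $0\le\lambda\le1$, such that
$$\prod_k|E_k|\ge Q\,\epsilon^{2b+o(1)}.$$
If $M\ge K$, then (13) forces $\|g(\omega_k)\|\le C\epsilon$ on $\mathcal E_u$. In that case, (14) lets us take $Q=C^2$ and $\lambda=0$.

Each $E_k$ contains an arc of length at least $|E_k|/(2N)$. Writing these lengths as $\epsilon^{\alpha_k+o(1)}$ gives $\sum_k\alpha_k+2\lambda\le2b$.

Apply the interpolation and limiting argument of Step 2 to any orthonormal basis of $\mathcal W_u$. The whole limiting space vanishes at the limiting nodes to orders at least $r_k$, where $\lambda+\alpha_kr_k\ge1$. Lemma 2, applied to these constant patterns, gives a UE with $\sum_kr_k\le L$.

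For that UE, if $\lambda=1$, then $b\ge1$. Otherwise every $r_k\ge1$, so $L\ge K$. Using $1/r_k\ge\psi_r(r_k)$, we get
$$2b\ge2\lambda+(1-\lambda)\sum_k\frac1{r_k}\ge2\lambda+(1-\lambda)\Phi_K(L).$$
Consequently,
$$b\ge\min\{1,\Phi_K(L)/2\},\qquad\text{and}\qquad b\ge\Phi_K(L)/2\ \text{ if }M\ge K.\tag{19}$$

**Step 4: Conclusion.** If $L\ge r_0K$, take $\rho=\lfloor L/K\rfloor$ in (18). If $M\ge K$, then $L\ge K$ and (19) applies. In either case the lower bound matches Proposition 1. Since $r_0<11/3+K/n$, the condition $N\ge4UK+K^2/m$ implies $N-m\ge(U-1)Kr_0$. This proves Theorem 1.

If $L<r_0K$, take $\rho=r_0$ in (18) to obtain
$$b\ge\frac K{2r_0}\ge\frac3{28}\min\{K,n\}.$$
Together with Theorem 1 and (3), this gives the lower bound in Theorem 2. Its upper bound follows from Proposition 1, (3) and (5). For $M=1$ and $U=2$, the first bound in (19) matches the better of Proposition 1 and (5). ∎

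## Appendix F: Proof of Proposition 2

Relabel each UE's strongest path as path 1, and put $\delta=D^{-1}(KNP)^{-1/(2\rho)}$. Quantize each departure frequency uniformly with $\lceil\log(\pi/\delta)\rceil$ bits. Give path 1 a further $\lceil\log N\rceil$ bits. This meets the stated budget. The errors are at most $\delta$, and at most $\delta/N$ for path 1.

Rotate the quantizers independently and uniformly, using the common randomness. The reported frequencies are then i.i.d. uniform.

Fix $v$. Let $\Delta_\ell$ be the circular distances from $\hat\omega_{v1}$ to the other $KU-1$ reported frequencies. Each is uniform on $[0,\pi]$, and
$$\mathbb E\big[(\pi/\Delta_\ell)\mathbf 1\{\Delta_\ell\ge\pi/D\}\big]=\ln D.$$
A union bound and Markov's inequality show that, with probability at least $1-\eta$,
$$\max_\ell\pi/\Delta_\ell\le D,\qquad\sum_\ell\pi/\Delta_\ell\le D\ln D.$$
The BS serves UE $v$ only on this event.

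Put $\nu_\ell=\lceil\pi/(2\Delta_\ell)\rceil\le\pi/\Delta_\ell$, and define
$$\tau_\ell(\omega)=\frac{\cos(\nu_\ell(\omega-\hat\omega_{v1}))-\cos(\nu_\ell\Delta_\ell)}{1-\cos(\nu_\ell\Delta_\ell)}.$$
Since $\cos(\nu_\ell\Delta_\ell)\le0$, we have $|\tau_\ell|\le1$ and $|\tau_\ell'|\le D$. The function equals $1$ at $\hat\omega_{v1}$ and vanishes at the $\ell$th other reported frequency.

Take the unit-norm matched beam toward $\hat\omega_{v1}$ on $\lceil N/2\rceil$ antennas. Multiply its pattern by $\prod_\ell(e^{\mathrm j\nu_\ell\omega}\tau_\ell(\omega))^\rho$. The added degree is $2\rho\sum_\ell\nu_\ell\le N/2$, so the result is a beam $w_v\in\mathbb C^N$. Parseval's identity gives $\|w_v\|\le1$.

Its pattern has maximum modulus $\sqrt{\lceil N/2\rceil}$, attained at $\hat\omega_{v1}$. Bernstein's inequality gives $|w_v(z_{v1})|\ge(1-\delta)\sqrt{N/2}$. At every other true node,
$$|w_v|\le\sqrt N(D\delta)^\rho=(KP)^{-1/2}.$$

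Give each beam power $P/U$. The total interference at UE $v$ is at most $\|\beta_v\|^2$. The hypotheses imply $\delta\le1/4$ and $N\ge22K$, so
$$|H_vw_v|\ge|\beta_{v1}|\Big(\tfrac34\sqrt{N/2}-\sqrt{K/P}\Big)\ge|\beta_{v1}|\sqrt{N/10}.$$
The SINR bound follows. ∎
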